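# A Short Proof of the Hennessy-Milner Property for Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divroodi and Nguyen characterized indiscernibility by bisimulation in all description logics that extend $\mathcal{ALC}_{reg}$ with any of inverse roles, nominals, qualified number restrictions, the universal role and local reflexivity. Their theorem concerns two modally saturated interpretations in which corresponding named individuals satisfy the same concepts. If the universal role is present, both or neither of the interpretations must have unreachable objects. We give a shorter, self-contained proof of both directions under the same hypotheses. It needs no bisimulation conditions for complex roles, chooses no separating concepts, and applies saturation only once. We also show that, given one role name and one individual name, each of the five features adds expressive power w.r.t. concepts, TBoxes and ABoxes. This includes two cases that Divroodi and Nguyen left open.

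## 1 Introduction

A description logic (DL) describes objects by concepts and their relationships by roles. Two objects can be compared logically, by the concepts they satisfy, or structurally, by a bisimulation. Invariance says that bisimilar objects satisfy the same concepts. The Hennessy-Milner property, named after [5], adds the converse for a suitable class of interpretations.

Divroodi and Nguyen [2, Theorems 3.9 and 4.4] proved both results for the 32 logics obtained from $\mathcal{ALC}_{reg}$, a variant of propositional dynamic logic (PDL), by adding features from a list of five. They prove invariance by a simultaneous induction that extends the back-and-forth conditions to every complex role. For the converse they give three saturation arguments: one for ordinary successors, one for number restrictions and one for the universal role. Each of these chooses a separating concept for every unsuitable candidate.

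The closest other works are the following.

- Blackburn, de Rijke and Venema [1, Proposition 2.54] treat basic modal logic by applying saturation to the set of all formulas true at a successor. Our Lemma 4.3 is the counting form of that argument.
- De Rijke [10] treats graded modalities, and Lutz, Piro and Wolter [7, Theorem 3] treat $\mathcal{ALCQIO}$, both over $\omega$-saturated structures and without the role constructors of PDL. As in [7], we handle nominals like concept names and inverse roles like role names. Matching successors one equivalence class at a time is also standard [2, 9].
- Nguyen et al. [8] prove analogues of the results of [2] for fuzzy DLs.
- Härtter and Otto [4] prove a Hennessy-Milner theorem for an abstract class of quantifiers, which includes graded and global modalities, using a bisimulation game on witness sets.

In this paper we base both directions on one kind of step, called a *move*, which passes from an object to $n$ of its successors. This removes two parts of the proof in [2].

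- The induction for invariance concerns concepts only. A restriction $\exists R.C$ is a possibly infinite disjunction of concepts built by moves and conjunctions, so no path along a complex role has to be lifted. This expansion is the familiar one by finite computation sequences of PDL [3].
- One direct argument replaces the three arguments with separating concepts. In a saturated interpretation, the type of an object determines whether it has $n$ successors of a given type, for every $n$ that the language can count.

The ingredients are thus classical. Our contribution is to arrange them so that the whole family of logics costs about as much as basic modal logic. None of our theorems relies on a cited result.

Section 2 fixes the logics. Sections 3 and 4 prove invariance and the Hennessy-Milner property. Section 5, which the main proof does not need, applies invariance to expressiveness. Section 6 sums up.

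## 2 Preliminaries

### 2.1 Notation of Description Logics

Fix countable sets of concept names $A$, role names $r$ and individual names $a,b$. Fix also a set of features $\Phi\subseteq\{I,O,Q,U,\mathtt{Self}\}$, and write $\mathcal L$ for $\mathcal{ALC}_{reg}$.

**Definition 2.1 (Roles and Concepts).** The *basic roles* of $\mathcal L_\Phi$ are the role names $r$ and, if $I\in\Phi$, their inverses $r^-$. The *atoms* are the concept names, the nominals $\{a\}$ if $O\in\Phi$, and the expressions $\exists r.\mathtt{Self}$ if $\mathtt{Self}\in\Phi$. Roles and concepts are generated by

$$R,S ::= r \mid \varepsilon \mid R\circ S \mid R\sqcup S \mid R^* \mid C?$$

$$C,D ::= \text{atom} \mid \top \mid \bot \mid \neg C \mid C\sqcap D \mid C\sqcup D \mid \exists R.C \mid \forall R.C$$

together with:

- the roles $R^-$, if $I\in\Phi$;
- the role $U$, if $U\in\Phi$;
- the concepts ${\geq}n\,R.C$ and ${\leq}n\,R.C$ for basic $R$ and $n\ge 0$, if $Q\in\Phi$. ∎

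### 2.2 Semantics of Description Logics

**Definition 2.2 (Interpretation).** An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$, with subsets $A^{\mathcal I}$, binary relations $r^{\mathcal I}$ and elements $a^{\mathcal I}$.

The roles $\varepsilon$, $C?$ and $U$ denote the identity, the identity on $C^{\mathcal I}$, and $\Delta^{\mathcal I}\times\Delta^{\mathcal I}$. The operators $\circ$, $\sqcup$, ${}^*$ and ${}^-$ denote composition, union, reflexive-transitive closure and converse. If $\langle x,y\rangle\in R^{\mathcal I}$, then $y$ is an *$R$-successor* of $x$.

The Boolean constructors have their usual meaning. An element $x$ satisfies

- $\{a\}$ if $x=a^{\mathcal I}$, and $\exists r.\mathtt{Self}$ if $\langle x,x\rangle\in r^{\mathcal I}$;
- $\exists R.C$, $\forall R.C$, ${\geq}n\,R.C$ or ${\leq}n\,R.C$ if, respectively, some, all, at least $n$ or at most $n$ of its $R$-successors satisfy $C$.

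The set of elements satisfying $C$ is $C^{\mathcal I}$. An element satisfies a set of concepts if it satisfies every member. ∎

Converse reverses compositions, commutes with $\sqcup$ and ${}^*$, cancels itself, and fixes $\varepsilon$, $C?$ and $U$. We may therefore assume that it is applied only to role names. The role $U$ may occur anywhere inside a role.

## 3 Bisimulations and Invariance

**Definition 3.1 (Move).** The *moves* of $\mathcal L_\Phi$ are the pairs

- $\langle R,1\rangle$, for $R$ basic;
- $\langle R,n\rangle$, for $R$ basic and $n\ge 2$, if $Q\in\Phi$;
- $\langle U,1\rangle$, if $U\in\Phi$. ∎

We read ${\geq}1\,R.C$ as $\exists R.C$. Then ${\geq}n\,R.C$ is a concept of $\mathcal L_\Phi$ for every move $\langle R,n\rangle$ and every concept $C$ of $\mathcal L_\Phi$.

**Definition 3.2 (Bisimulation).** An *$\mathcal L_\Phi$-bisimulation* between $\mathcal I$ and $\mathcal I'$ is a non-empty relation $Z\subseteq\Delta^{\mathcal I}\times\Delta^{\mathcal I'}$ with the following properties.

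- **(Names)** $Z(a^{\mathcal I},a^{\mathcal I'})$ holds for every individual name $a$.
- **(Atoms)** If $Z(x,x')$ holds, then $x$ and $x'$ satisfy the same atoms.
- **(Forth)** For every move $\langle R,n\rangle$: if $Z(x,x')$ holds and $Y$ is a set of $n$ $R$-successors of $x$, then there is an injection $h\subseteq Z$ from $Y$ into the set of $R$-successors of $x'$.
- **(Back)** $Z^{-1}$ satisfies (Forth), with $\mathcal I$ and $\mathcal I'$ exchanged. ∎

This is [2, Definition 3.1] with its fourteen conditions regrouped:

| Conditions in [2] | Here |
|---|---|
| (1) | (Names) |
| (2), (7), (14) | (Atoms) |
| (3)–(6), (8)–(11) | (Forth) and (Back) for basic roles |
| (12), (13) | (Forth) and (Back) for $\langle U,1\rangle$ |

For the last row, note that $Z$ is non-empty and every element is a $U$-successor of every element. So (Forth) and (Back) for $\langle U,1\rangle$ say exactly that $Z$ has domain $\Delta^{\mathcal I}$ and range $\Delta^{\mathcal I'}$.

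**Theorem 3.3 (Invariance).** *If $Z$ is an $\mathcal L_\Phi$-bisimulation between $\mathcal I$ and $\mathcal I'$ and $Z(x,x')$ holds, then $x$ and $x'$ satisfy the same concepts of $\mathcal L_\Phi$.*

*Proof.* Call a concept *invariant* if any two $Z$-related elements agree on it. Atoms, $\top$ and $\bot$ are invariant. So is every concept equivalent to a Boolean combination, or to a possibly infinite disjunction, of invariant concepts. Let $D$ be invariant.

(a) *For every move $\langle R,n\rangle$, the concept ${\geq}n\,R.D$ is invariant.* Indeed, if $Z(x,x')$ holds, (Forth) sends any $n$ $R$-successors of $x$ satisfying $D$ to $n$ $R$-successors of $x'$ satisfying $D$. (Back) gives the converse.

(b) *If the concepts tested in a role $R$ are invariant, then so is $\exists R.D$.* Read $R$ as a regular expression whose letters are basic roles, $U$ and tests. Since composition distributes over unions, $\exists R.D$ is equivalent to the disjunction of the concepts

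$$\exists S_1.\cdots\exists S_k.D$$

over all words $S_1\cdots S_k$ ($k\ge0$) in the language of $R$. Each of these is invariant, because prefixing $\exists(E?)$ amounts to a conjunction with $E$, and prefixing $\exists S$ for any other letter $S$ is an instance of (a).

Finally, $\forall R.D$, ${\leq}n\,R.D$ and ${\geq}0\,R.D$ are equivalent to $\neg\exists R.\neg D$, $\neg({\geq}(n{+}1)\,R.D)$ and $\top$. Thus every concept is invariant, by induction on its length. ∎

## 4 The Hennessy-Milner Property

**Definition 4.1 (Modally Saturated Interpretation).** An interpretation is *saturated for a move* $\langle R,n\rangle$ if the following holds for every element $x$ and every set $\Gamma$ of concepts of $\mathcal L_\Phi$: if each finite subset of $\Gamma$ is satisfied by at least $n$ $R$-successors of $x$, then so is $\Gamma$.

An interpretation is *unreachable-objects-free* if every element can be reached from a named individual by a finite path along basic roles.

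An interpretation is *modally saturated* if it is saturated for all moves, except that saturation for $\langle U,1\rangle$ is not required when it is unreachable-objects-free. ∎

The three kinds of move give the three clauses of [2, Definition 4.1]. Those clauses mention only infinite $\Gamma$, which makes no difference, since the requirement is trivial for finite $\Gamma$.

**Definition 4.2 (Type and Equivalence).** The *type* of an element is the set of concepts of $\mathcal L_\Phi$ that it satisfies. For $x\in\Delta^{\mathcal I}$ and $x'\in\Delta^{\mathcal I'}$, we write $x\equiv x'$ if they have the same type. ∎

A type contains $C$ or $\neg C$ for every concept $C$. Hence any element that satisfies a type has exactly that type.

**Lemma 4.3.** *Let $\langle R,n\rangle$ be a move, and let $\mathcal I'$ be saturated for the moves $\langle R,k\rangle$ with $1\le k\le n$. Then $\equiv$ satisfies (Forth) for $\langle R,n\rangle$.*

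*Proof.* Let $x\equiv x'$ and let $Y$ be a set of $n$ $R$-successors of $x$. Suppose that exactly $k\geq1$ elements of $Y$ have type $\Gamma$. For any finitely many $C_1,\dots,C_m\in\Gamma$, the concept

$${\geq}k\,R.(\top\sqcap C_1\sqcap\dots\sqcap C_m)$$

holds at $x$, and hence at $x'$. By saturation, $x'$ has at least $k$ $R$-successors of type $\Gamma$. Map our $k$ elements injectively to these. Doing this for each type occurring in $Y$ gives the required injection, since different types have disjoint sets of images. ∎

The following theorem is [2, Theorem 4.4].

**Theorem 4.4 (The Hennessy-Milner Property).** *Let $\mathcal I$ and $\mathcal I'$ be modally saturated, with $a^{\mathcal I}\equiv a^{\mathcal I'}$ for every individual name $a$. If $U\in\Phi$, assume that both or neither of them are unreachable-objects-free. Then $\equiv$ is an $\mathcal L_\Phi$-bisimulation between $\mathcal I$ and $\mathcal I'$ whenever it is non-empty. Moreover, $x\equiv x'$ iff some $\mathcal L_\Phi$-bisimulation between $\mathcal I$ and $\mathcal I'$ relates $x$ to $x'$.*

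*Proof.* The relation $\equiv$ satisfies (Names) by assumption and (Atoms) by definition. Lemma 4.3 gives (Forth), except for the move $\langle U,1\rangle$ when $\mathcal I'$ is unreachable-objects-free.

In that case $\mathcal I$ is also unreachable-objects-free, so each $y\in\Delta^{\mathcal I}$ ends a path starting at some $a^{\mathcal I}$. Starting from $a^{\mathcal I}\equiv a^{\mathcal I'}$ and applying (Forth) for basic roles along this path, we obtain $y'$ with $y\equiv y'$, as required.

(Back) follows by symmetry, which proves the first assertion. The second follows from the first and Theorem 3.3. ∎

*Remark 4.5.* Let $K$ be any set of concepts of $\mathcal L_\Phi$ that contains $\top$ and the atoms and is closed under $\neg$, $\sqcap$ and ${\geq}n\,R$ for all moves $\langle R,n\rangle$. The proofs of this section are unchanged if types and saturation are both defined using only concepts from $K$. In particular, $K$ need not use the role constructors of PDL. A restriction of this kind appears for fuzzy DLs in [8].

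## 5 An Application: Comparing Expressiveness

**Definition 5.1 (Comparing Logics).** A *TBox* is a finite set of inclusions $C\sqsubseteq D$. An *ABox* is a finite set of assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\doteq b$ and $a\neq b$, where $R$ may be complex. Both have their usual semantics.

We write $\mathcal L_1\le_C\mathcal L_2$ if every concept of $\mathcal L_1$ has a counterpart in $\mathcal L_2$ with the same extension in all interpretations. We write $\mathcal L_1\le_T\mathcal L_2$ (resp. $\mathcal L_1\le_A\mathcal L_2$) if every TBox (resp. ABox) of $\mathcal L_1$ has a counterpart in $\mathcal L_2$ with the same models. ∎

The next theorem contains the separation results of [2, Section 7.1]. It also answers both questions left open there: adding only $U$ increases expressiveness w.r.t. TBoxes, and adding only $O$ increases it w.r.t. ABoxes.

**Theorem 5.2.** *Suppose that there are a role name $r$ and an individual name $a$. Let $\mathcal L$ be $\mathcal{ALC}$ extended with any of the role constructors $\varepsilon$, $\circ$, $\sqcup$, ${}^*$, $?$. Then, for all sets of features $\Phi,\Phi'$ and each $X\in\{C,T,A\}$,*

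$$\mathcal L_\Phi\le_X\mathcal L_{\Phi'}\quad\text{iff}\quad\Phi\subseteq\Phi'.$$

*Proof.* The "if" direction is clear. For the converse, let $f\in\Phi\setminus\Phi'$ and let $\Psi\supseteq\Phi'$ consist of the four features other than $f$.

Take $\mathcal I$, $\mathcal I'$ and the concept $C_f$ of $\mathcal L_\Phi$ from the table, where $ij$ denotes the edge $\langle i,j\rangle$. Each domain consists of $0$ and the endpoints of the listed edges. Every individual name denotes $0$. All concept names and all other role names are empty.

| $f$ | $r^{\mathcal I}$ | $r^{\mathcal I'}$ | $C_f$ |
|---|---|---|---|
| $I$ | 01, 12, 21 | 01, 12, 23, 32 | $\forall r.\exists r^-.\exists r^-.\top$ |
| $Q$ | 01 | 01, 02 | ${\leq}1\,r.\top$ |
| $\mathtt{Self}$ | 01, 02, 11, 22 | 01, 02, 12, 21 | $\forall r.\exists r.\mathtt{Self}$ |
| $U$ | 11 | none | $\exists U.\exists r.\top$ |
| $O$ | 00, 11, 01, 10 | 00, 11, 22, 01, 12, 20 | $\forall r.\exists r.\{a\}$ |

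In each row, $C_f$ holds everywhere in $\mathcal I$ and fails at $0$ in $\mathcal I'$.

For $f\ne O$, let $Z$ relate $0$ to $0$ and every nonzero element to every nonzero element. For $f=O$, let $Z=\Delta^{\mathcal I}\times\Delta^{\mathcal I'}$. The range of $Z$ is always $\Delta^{\mathcal I'}$. The following facts, each true in both interpretations, show that $Z$ is an $\mathcal L_\Psi$-bisimulation.

- Case $f=I$: there are no loops, and each element has exactly one successor, which is nonzero.
- Case $f=Q$: there are nonzero elements, and the edges are exactly the pairs from $0$ to a nonzero element.
- Case $f=\mathtt{Self}$: the element $0$ has two successors, both nonzero, and no predecessor. Each other element has one successor, which is nonzero, and two predecessors, one of which is $0$.
- Case $f=U$: here $Z=\{\langle0,0\rangle\}$, and $0$ is isolated.
- Case $f=O$: each element has a loop and, counting the loop, exactly two successors and two predecessors.

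By Theorem 3.3, every inclusion and every concept assertion of $\mathcal L_\Psi$ that is true in $\mathcal I$ is true in $\mathcal I'$. Equalities between individual names hold in both interpretations. For positive and negative role assertions, it suffices to find, for each role $R$ of $\mathcal L_\Psi$, a concept of $\mathcal L_\Psi$ that in both interpretations holds at $0$ iff $R$ relates $0$ to $0$.

If $f\ne O$, take $\exists R.\{a\}$. If $f=O$, take $\exists R.\top$. This works because, in each of the two interpretations, every role of $\mathcal L_\Psi$ is empty or reflexive. That is clear for basic roles, $\varepsilon$ and $U$, and it is preserved by $\circ$, $\sqcup$ and ${}^*$. It holds for tests because $Z$ relates all pairs, so by Theorem 3.3 each concept of $\mathcal L_\Psi$ holds everywhere or nowhere.

Thus every TBox or ABox of $\mathcal L_{\Phi'}$ that is true in $\mathcal I$ is true in $\mathcal I'$. Hence neither $\{\top\sqsubseteq C_f\}$ nor $\{C_f(a)\}$ has an equivalent in $\mathcal L_{\Phi'}$, and so neither does $C_f$. ∎

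The rows for $Q$, $\mathtt{Self}$ and $U$ are adapted from the examples in [2]. The argument for $U$ is close to the observation in [7, Example 8] that, without nominals, a negated inclusion need not be expressible by a TBox. For $O$, a related result is that nominals are needed to express ABox updates in standard DLs [6]. The loops in our last row are what allow us to handle assertions about arbitrary complex roles.

## 6 Conclusions

We have reproved the bisimulation characterization of [2] for all 32 logics under its original hypotheses.

- Invariance follows from one induction on concepts, in which (Forth) and (Back) are applied only to moves.
- The Hennessy-Milner property follows from one application of saturation to a type, which covers ordinary, inverse, counting and universal restrictions together.
- Given a role name and an individual name, the expressiveness orders w.r.t. concepts, TBoxes and ABoxes all coincide with inclusion between sets of features.
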